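\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\ci{\perp}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\halt}{\mathrm{HALT}}

\title{\sc Identifying Causal Effects with Elementary Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pe\~na gave sufficient conditions for identifying a causal effect from an independence model, without a causal graph, and asked for necessary ones. We give a sufficient condition that strictly contains his criteria, and a necessary condition that applies to every independence model. When the triplets respect a temporal order, the two combine into a necessary and sufficient condition for identifying all the distributions that the triplets refer to. We then prove that no such condition exists for a single effect. Its identifiability is undecidable, even if the entire independence model is given together with strictly positive distributions that induce it. In particular, no sound calculus for non-graphical identification is complete.
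\end{abstract}

\section{Introduction}

In this paper, we study when a causal effect is determined by the observational distribution and an independence model over the random variables and their regime indicators. This is the decision theoretic approach to causality \cite{CD,Dawid}, which does not presuppose a causal graph. Pe\~na \cite{Pena} represents such models by their elementary triplets. His main identification result \cite[Theorem 2]{Pena} consists of a back-door criterion, a front-door criterion and two recursive cases, to which he adds criteria for plans \cite[Theorems 3 and 4]{Pena}. All of them are only sufficient, and he leaves necessary conditions as an open problem.

Complete criteria are known when a graph is given \cite{HV,SP,TP}, or an equivalence class of graphs \cite{CM}. Deciding non-identifiability becomes NP-hard when context-specific independences are added to the graph \cite{THK}, and {\em do}-calculus becomes incomplete when only some margins are observed \cite{KNK}. To our knowledge, the problem for independence models has remained open.

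We make two contributions. The first is a connectivity condition on the elementary triplets that is necessary for identification in every model. If the triplets respect a temporal order, then the condition is also sufficient for identifying jointly the distributions that they refer to. Sufficiency comes from one theorem that contains Theorems 2--4 of \cite{Pena}. The second contribution shows that the word ``jointly'' cannot be removed. Identifiability of a single effect is undecidable, and the identifiable effects cannot even be enumerated. So no effective list of further cases can make \cite[Theorem 2]{Pena} complete.

The closest result to the latter is the undecidability of conditional independence implication \cite{KY,Li}. It does not settle our question. In \cite{Pena}, the input is the whole model induced by a distribution, so every triplet that it implies is already listed. Our reduction must produce such a model without knowing the answer to the problem that it encodes.

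Several of our tools are classical. Parity distributions serve as counterexamples in \cite{GPP,SP}, and treating one interaction at a time is the method of marginal log-linear models \cite{BR}. The question of when some conditionals determine a single distribution goes back to \cite{GS}. We also use the maximum principle and the mixing of positive Markov chains. Turning a halting computation into a finite algebraic counterexample is familiar from the word problem for finite semigroups \cite{Gurevich}.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:id} presents the conditions for identification, and Section \ref{sec:und} the undecidability result. Section \ref{sec:dis} discusses their scope.

\section{Preliminaries}\label{sec:pre}

Let $V$ be a finite set of random variables. Juxtaposition denotes union, and an element also stands for its singleton. Each $j \in V$ has an indicator $F_j$ telling whether $j$ is intervened on. A {\em regime} is the set $R \subseteq V$ of variables intervened on. A {\em system} $p$ consists of a finite domain for each variable, and a strictly positive distribution $p_R(V)$ for each regime $R$. Thus $p_\emptyset$ is the observational distribution. The causal effect written $\tilde p(Y|I_X X W)$ in \cite{Pena} is $p_X(Y|XW)$. Positivity is stated in \cite{Pena} only for $p_\emptyset$. We require it in all regimes so that all the conditionals used there are defined.

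There are two kinds of {\em elementary triplets}:
\begin{itemize}
\item The {\em independence} $i \ci_R j | C$ says that $i$ and $j$ are independent given $C$ in $p_R$.
\item The {\em invariance} $i \ci_R F_j | C$, where $i \notin C$ and $j \notin R$, says that $p_R(i|C) = p_{Rj}(i|C)$. We call the regimes $R$ and $Rj$ {\em adjacent}.
\end{itemize}
For sets, $A \ci_R B | C$ has the usual meaning, and $A \ci_R F_Z | C$ says that $p_Q(A|C)$ is the same for all $R \subseteq Q \subseteq RZ$. These are the triplets in the causal theorems of \cite{Pena}. By the chain rule, each is a conjunction of elementary ones. No indicator is marginalized out, so no distribution over the regimes is needed.

An {\em independence model} $\m M$ is a set of elementary triplets. The model {\em induced} by a system consists of all the elementary triplets that hold in it. We also allow a set $\m D$ of conditionals $p_R(i|C)$ that are known in advance, e.g. those describing how treatments are assigned. The setting of \cite{Pena} is $\m D = \emptyset$. A conditional is {\em identifiable} if it coincides in any two systems that have the same domains, satisfy $\m M$, and agree on $p_\emptyset$ and $\m D$. As in \cite{Pena}, the domains are not part of the input.

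Finally, suppose that $V$ is totally ordered. The independence $i \ci_R j | C$ is {\em ordered} if the last element of $ijC$ is one of $i,j$, which we then take to be $i$. The invariance $i \ci_R F_j | C$ and the conditional $p_R(i|C)$ are ordered if $C$ precedes $i$. For instance, the back-door, front-door and plan conditions of \cite{Pena} are conjunctions of ordered triplets for the orders $(W,Z,X,Y)$, $(W,X,Z,Y)$ and $(Z_1,X_1,\ldots,Z_n,X_n,Y)$, respectively.

\section{Identification}\label{sec:id}

In this section, we prove a sufficient condition and a necessary condition for arbitrary models. Then, we combine them for ordered models.

\subsection{Sufficiency}

Fix $Y \subseteq V$. A {\em $Y$-graph} is an undirected graph $H$ whose nodes are pairs $(R,C)$ with $C \subseteq V \setminus Y$. The node $(R,C)$ stands for $p_R(Y|C)$. Every edge must be of one of the following types:
\begin{itemize}
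\item[(E1)] $(R,C)$ -- $(Q,C)$, where $\m M$ implies $p_R(Y|C) = p_Q(Y|C)$.
\item[(E2)] $(R,C)$ -- $(R,CZ)$, where $\m M$ implies $Y \ci_R Z | C$.
\item[(E3)] $(R,C)$ -- $(R,CZ)$, where $p_R(Z|C)$ is identifiable.
\end{itemize}
For $S \subseteq V$, let $H_S$ be the subgraph induced by the nodes $(R,C)$ with $S \subseteq C$. A connected component of $H_S$ is {\em grounded} if it contains an identifiable node, or if an E2 edge of $H$ joins it to a node outside $H_S$.

\begin{theorem}\label{the:suf}
If every component of $H_S$ is grounded for every $S \subseteq V$, then every node of the $Y$-graph $H$ is identifiable.
\end{theorem}

\begin{proof}
Let $p$ and $p'$ satisfy $\m M$ and agree on $p_\emptyset$ and $\m D$. Fix a value of $Y$, and let $\delta_{R,C}(c) = p_R(Y|c) - p'_R(Y|c)$. Let $\mu$ be the maximum of $\delta_{R,C}(c)$ over all nodes and values $c$. Since $p$ and $p'$ can be exchanged, it suffices to rule out $\mu > 0$.

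Given $S \subseteq C$ and a value $s$ of $S$, say that $(R,C)$ {\em peaks} on $s$ if $\delta_{R,C}(c) = \mu$ for every $c$ that extends $s$. Choose $S$ of minimum size such that some node peaks on some value $s$ of $S$.

If one end of an edge of $H_S$ peaks on $s$, then so does the other. For E1 and E2, the two functions $\delta$ coincide. For E3, we have
\[
\delta_{R,C}(c) = \sum_z p_R(z|c)\, \delta_{R,CZ}(c,z).
\]
The weights are positive, so this average equals $\mu$ if and only if all its terms do. Hence, a whole component of $H_S$ peaks on $s$.

If $\mu>0$, this component has no identifiable node. So an E2 edge joins one of its nodes $(R,CZ)$ to a node $(R,C)$ with $S \not\subseteq C$. Then $(R,C)$ peaks on the restriction of $s$ to $S \cap C$, which contradicts the choice of $S$.
\end{proof}

Call a path {\em direct} if it ends in an identifiable node and traverses each E3 edge towards the larger conditioning set. A direct path satisfies the hypothesis of Theorem \ref{the:suf}: when followed from a node of $H_S$, it either reaches its end or leaves $H_S$ through an E2 edge. Each criterion in \cite[Theorems 2--4]{Pena} is a direct path.

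Cases 1, 3 and 4 of \cite[Theorem 2]{Pena} make both $p_X(Z|XW)$ and $p_X(Y|XWZ)$ identifiable. They are the E3 edge from $(X,XW)$ to $(X,XWZ)$. Case 2, the front-door criterion, is the following path from $(X,XW)$.
\begin{center}
\begin{tabular}{lll}
Next node & Edge & Condition in \cite{Pena}\\ \hline
$(X,XWZ)$ & E3 & $Z \ci_\emptyset F_X | XW$\\
$(XZ,XWZ)$ & E1 & $Y \ci_X F_Z | XWZ$\\
$(XZ,WZ)$ & E2 & $Y \ci_{XZ} X | WZ$\\
$(Z,WZ)$ & E1 & $Y \ci_Z F_X | WZ$\\
$(Z,XWZ)$ & E3 & $X \ci_Z Z | W$ and $X \ci_\emptyset F_Z | W$\\
$(\emptyset,XWZ)$ & E1 & $Y \ci_\emptyset F_Z | XWZ$
\end{tabular}
\end{center}
For a plan $X = X_1 \ldots X_n$, let $R_k = X_k \ldots X_n$ and $R_{n+1} = \emptyset$. The path goes from $(R_k, XZ_1 \ldots Z_{k-1})$ to $(R_k, XZ_1 \ldots Z_k)$ by E3, and then to $(R_{k+1}, XZ_1 \ldots Z_k)$ by E1, for $k = 1, \ldots, n$.

The following examples show that the containment is strict.

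\begin{example}
Take the model of the napkin graph \cite{PM}, whose edges are $w \to z \to x \to y$, $w \leftrightarrow x$ and $w \leftrightarrow y$. The triplet $y \ci_\emptyset F_x | xC$ fails for every $C \subseteq wz$, and the edge $x \to y$ rules out the front-door criterion. So the recursion in \cite[Theorem 2]{Pena} never reaches a base case for $p_x(y|x)$. However, adjusting for $w$ identifies $p_z(xy|z)$, and hence $p_z(y|xz)$. Then $(x,x)$, $(xz,x)$, $(xz,xz)$, $(z,xz)$ is a direct path.
\end{example}

\begin{example}
Let $p_x(ab)$ and $p_{xz}(ab)$ be known, and let $\m M$ consist of
\[
y \ci_x a | b, \quad y \ci_{xz} b | a, \quad y \ci_x F_z | a, \quad y \ci_x F_z | b, \quad y \ci_\emptyset F_x | \emptyset.
\]
These triplets express each of $p_x(y|a)$ and $p_x(y|b)$ as an average of the other, so substitution goes round in a circle. Take the nodes $(\emptyset,\emptyset)$, $(x,C)$ and $(xz,C)$ for $C \subseteq ab$, with the five edges given by $\m M$ and all the E3 edges. Every component is grounded, so both conditionals are identifiable.
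\end{example}

\subsection{Necessity}

For a non-empty $S \subseteq V$, let $G_S$ be the graph over the regimes that joins $R$ and $Rj$ if $\m M$ contains some $i \ci_R F_j | C$ with $i \in S \subseteq iC$. A regime $R$ is a {\em source} for $S$ if one of the following holds:
\begin{itemize}
\item $R = \emptyset$.
\item $\m M$ contains some $i \ci_R j | C$ with $ij \subseteq S \subseteq ijC$.
\item $\m D$ contains some $p_R(i|C)$ with $i \in S \subseteq iC$.
\end{itemize}
We say that $(R,S)$ is {\em anchored} if the component of $R$ in $G_S$ contains a source for $S$.

\begin{theorem}\label{the:nec}
If $p_R(A|B)$ is identifiable, even just among systems with binary variables, then $(R,S)$ is anchored for every $S \subseteq AB$ that meets $A$.
\end{theorem}

\begin{proof}
Suppose that, for such an $S$, the component $\m K$ of $R$ in $G_S$ has no source. Let all the variables take the values $\pm 1$, and let $p$ be uniform in every regime. Define
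\[
p'_Q = 2^{-|V|}\Big(1 + \frac12 \prod_{i \in S} i\Big) \quad \text{for } Q \in \m K,
\]
and let $p'_Q$ be uniform otherwise. A marginal of the displayed distribution keeps the factor in brackets if it includes $S$, and is uniform otherwise.

Consequently, $i \ci_Q j | C$ fails in $p'$ only if $Q \in \m K$ and $ij \subseteq S \subseteq ijC$. Likewise, $p'_Q(i|C)$ is non-uniform only if $Q \in \m K$ and $i \in S \subseteq iC$. Since $\m K$ has no source, $p'$ satisfies the independences in $\m M$ and agrees with $p$ on $p_\emptyset$ and $\m D$. An invariance in $\m M$ with $i \in S \subseteq iC$ compares two regimes that are both in $\m K$ or both outside it. Any other invariance compares two uniform conditionals. So both systems satisfy $\m M$. Yet $p_R(A|B)$ is uniform and $p'_R(A|B)$ is not.
\end{proof}

\subsection{Ordered Models}

A {\em margin} is a pair $(R,T)$, standing for $p_R(T)$. The independence $i \ci_R j | C$ refers to the margin $(R,ijC)$. The invariance $i \ci_R F_j | C$ refers to $(R,iC)$ and $(Rj,iC)$. The conditional $p_R(i|C)$ refers to $(R,iC)$.

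\begin{theorem}\label{the:ord}
Let all the elements of $\m M$ and $\m D$ be ordered. Let $\m T$ be any set of margins that includes those they refer to. Then, the following are equivalent:
\begin{itemize}
\item[(i)] Every margin in $\m T$ is identifiable.
\item[(ii)] Every margin in $\m T$ is identifiable among systems with binary variables.
\item[(iii)] $(R,S)$ is anchored whenever $(R,T) \in \m T$ and $\emptyset \neq S \subseteq T$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), which implies (iii) by Theorem \ref{the:nec}. Assume (iii). We may assume that $(R,T) \in \m T$ and $S \subseteq T$ imply $(R,S) \in \m T$. Take $y \in V$, and assume by induction that the margins in $\m T$ whose variables all precede $y$ are identifiable.

Let $H$ have the nodes $(R,C)$ such that $C$ precedes $y$ and $(R,Cy) \in \m T$. Join any two nodes with the same regime and nested sets. These are E3 edges by the induction hypothesis. Add an E1 edge for each $y \ci_R F_j | C$ in $\m M$, and an E2 edge for each $y \ci_R j | C$ in $\m M$. Their ends are nodes by the assumption on $\m T$.

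Consider the component of $H_S$ that contains a node $(R,C)$. All the nodes of $H_S$ with a given regime $Q$ are connected through $(Q,S)$. By (iii), there is a path in $G_{Sy}$ from $R$ to a source $Q$. Since the triplets are ordered and $y$ is the last element of $Sy$, each edge of this path comes from an invariance $y \ci_{Q'} F_j | C'$ with $S \subseteq C'$. This invariance gives an E1 edge of $H_S$. Hence, the component contains the nodes of $H_S$ with regime $Q$.

If $Q = \emptyset$, or if $Q$ is a source because of $\m D$, then one of these nodes is identifiable. Otherwise, $\m M$ contains some $y \ci_Q j | C'$ with $j \in S \subseteq jC'$, and its E2 edge leaves $H_S$. So the component is grounded. By Theorem \ref{the:suf}, every node is identifiable, and so is $p_R(Cy) = p_R(y|C)p_R(C)$.
\end{proof}

Checking (iii) takes one graph search for each $S$. This is polynomial in the number of possible elementary triplets, which is of order $|V|^2 4^{|V|}$. The margins can then be computed one variable at a time. The edges of $H$ and its known nodes give linear equations for the conditionals $p_R(y|C)$, and the proof of Theorem \ref{the:suf} shows that the solution is unique. In particular, if $\m M$ and $\m D$ are ordered and only concern the regimes $\emptyset$ and $x$, then $p_x(V)$ is identifiable if and only if $(x,S)$ is anchored for all $S \neq \emptyset$.

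\section{Undecidability}\label{sec:und}

In this section, we show that Theorem \ref{the:ord} has no counterpart for a single effect. We take $\m D = \emptyset$. Call a system {\em structural} if it comes from an acyclic structural causal model with hidden variables \cite{Pearl}, where $p_R$ is obtained by drawing the variables in $R$ independently, each from a fixed distribution. Let $\halt \subseteq \mathbb N$ be the halting set.

\begin{theorem}\label{the:und}
There is an algorithm that, given $n \in \mathbb N$, outputs an ordered set $V$, variables $x,y \in V$, and a structural system $p^*$ with rational probabilities, such that the model $\m M$ induced by $p^*$ has the following properties:
\begin{itemize}
\item[(a)] If $n \notin \halt$, then $p_x(y|x)$ is identifiable from the ordered triplets in $\m M$.
\item[(b)] If $n \in \halt$, then two structural systems satisfy all of $\m M$, agree on $p_\emptyset$, and disagree on $p_x(y|x)$.
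\end{itemize}
\end{theorem}

The proof represents the stack symbols of a machine by stochastic matrices, and its states by conditionals of $y$. An infinite run writes one conditional in terms of ever longer matrix products, which forces it to be constant. No regime exhibits that conditional, and this is why $\m M$ does not reveal the answer.

\subsection{The Machine}

We use deterministic two-stack machines. A configuration is a triple $(q,\alpha,\beta)$ of a state and two words, written from bottom to top. Its length is $|\alpha|+|\beta|$, and $\lambda$ denotes the empty word. A push state has one instruction, which pushes a symbol on one stack and enters a new state. A pop state acts on one stack, and has at most one instruction for each symbol. A run ends when no instruction applies.

Fix a machine, with a state $s_0$ and an alphabet containing $1$ and $\#$, such that:
\begin{itemize}
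\item[(M1)] Every pop is followed by a push.
\item[(M2)] The run from $(s_0,\#1^n,\#)$ is finite if $n \in \halt$. Otherwise, it is infinite and the height of each stack is unbounded.
\item[(M3)] The runs from $(s_0,1^n,\#)$, $(s_0,\#1^n,\lambda)$ and $(s_0,1^n,\lambda)$ are finite.
\end{itemize}
Such a machine exists. It first pops and restores $\#$ on the second stack, moves the ones to that stack, and pops and restores $\#$ on the first stack. It gets stuck if a marker is missing. It then simulates a Turing machine for $\halt$, keeping the tape on the two stacks \cite{HU} and never discarding a cell. After each simulated step, it adds a blank cell and sweeps over the whole tape.

Given $n$, add states $s_1,\ldots,s_n$, where $s_k$ pushes $1$ on the first stack and enters $s_{k-1}$. Let $\kappa = (s_n,\#,\#)$. The {\em class} of a configuration with a finite run is the set of all configurations whose runs end in the same configuration. By (M1), the length falls by at most one along a run. So each class is finite, and it can be computed by searching backwards from its last configuration.

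For each state of the fixed machine, choose once and for all a configuration with that state and a finite run, if there is one. This finite table does not depend on $n$, so it can be built into the algorithm. Let $\Gamma_0$ be the union of the classes of these configurations and of
\[
(s_n,\lambda,\lambda), \qquad (s_n,\#,\lambda), \qquad (s_n,\lambda,\#).
\]
Then $\Gamma_0$ is computable from $n$. The numbers $n$ with $\kappa \in \Gamma_0$ form a decidable, and hence proper, subset of $\halt$. The algorithm replaces any such $n$ with a fixed element of $\halt$ outside that subset. So we assume from now on that $\kappa \notin \Gamma_0$.

Call $\Gamma$ {\em admissible} if it is a finite union of classes and includes $\Gamma_0$. Note that the same states occur in all admissible sets.

\subsection{The Systems}

Let $\Gamma$ be admissible, and let $N$ exceed the length of each of its configurations by at least three. Let $\varepsilon > 0$ be rational, with $\sigma = 2\varepsilon^2 < 1$. There are five {\em main} variables $u_0,u_1,v_0,v_1,y$. Each of the first four is a vector with one coordinate, such as $u_0[\alpha]$, for each word $\alpha$ of length at most $N$. The variable $y$ is a single coordinate. Every coordinate takes values in $\{0,\pm\varepsilon,\pm2\varepsilon\}$. Densities and averages refer to the uniform distribution, under which the coordinates are independent with mean zero and variance $\sigma$.

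A {\em label} is a triple $(u,a,i)$, $(v,a,j)$ or $(q,i,j)$, where $a$ is a symbol, $q$ is a state and $i,j \in \{0,1\}$. Each label $\ell$ has a polynomial $g_\ell$:
\begin{gather*}
g_{(u,a,i)} = \sum_{|\alpha|<N} u_i[\alpha]\,u_{1-i}[\alpha a], \qquad
g_{(v,a,j)} = \sum_{|\beta|<N} v_j[\beta]\,v_{1-j}[\beta a],\\
g_{(q,i,j)} = y \sum_{(q,\alpha,\beta) \in \Gamma} \sigma^{N-|\alpha|-|\beta|}\, u_i[\alpha]\,v_j[\beta].
\end{gather*}
We write $t = (s_n,1,1)$, $b = (u,\#,0)$ and $b' = (v,\#,0)$.

Each instruction on the first stack has states $r,r'$ and a symbol $a$ such that $(r,\alpha a,\beta)$ and $(r',\alpha,\beta)$ are one step apart for all $\alpha,\beta$. For each $i,j$, it gives a {\em gadget}
\[
(\ell_1,\ell_2,\ell_3) = \big((u,a,i),\,(r,1-i,j),\,(r',i,j)\big).
\]
Since $\Gamma$ contains both configurations or neither,
\begin{equation}\label{eq:gadget}
\text{the average of $(1+g_{\ell_1})(1+g_{\ell_2})$ over $u_{1-i}$ is $1+g_{\ell_3}$.}
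\end{equation}
Instructions on the second stack give gadgets $((v,a,j),(r,i,1-j),(r',i,j))$ in the same way.

Let $J$ be a set of binary variables, called {\em switches}. There is one for each label, one for each gadget, and three more, $c$, $d$ and $x$. The set $V$ consists of the switches followed by $u_0,u_1,v_0,v_1,y$, in this order. Let $h = u_0[\lambda]v_0[\lambda]$. For $T \subseteq J$, define a density $\pi_T$ of the main variables as follows.
\begin{center}
\begin{tabular}{rll}
& $T$ & $\pi_T$\\ \hline
1 & $\emptyset$ & $(1+h)(1+hy)$\\
2 & $\{c\}$ & $1+hy$\\
3 & $\{\ell\}$, or a link of $\ell$ & $1+g_\ell$\\
4 & $\{e\}$, where $e=(\ell_1,\ell_2,\ell_3)$ & $(1+g_{\ell_1})(1+g_{\ell_2})$\\
5 & $\{d\}$ & $(1+u_0[\lambda])(1+g_b)(1+v_0[\lambda])(1+g_{b'})$\\
6 & $\{x,d\}$ & $(1+\sigma u_1[\#])(1+\sigma v_1[\#])(1+y)$\\
7 & $\{x\}$ & $(1+\sigma u_1[\#])(1+\sigma v_1[\#])(1+g_t)$\\
8 & $\{x,t\}$ & $(1+u_1[\lambda])(1+v_1[\lambda])(1+g_t)$\\
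9 & any other set & $1+y$
\end{tabular}
\end{center}
The {\em links} of a label $\ell$ are the pairs $\{\ell,e\}$ where $e$ is a gadget containing $\ell$. In addition, $\{b,d\}$, $\{b',d\}$ and $\{t,c\}$ are links of $b$, $b'$ and $t$, respectively.

We now define a system $p^\Gamma$. In every regime $R$, the switches are fair bits, independent of each other and of the main variables. The density of the main variables is obtained from $\pi_{R \cap J}$ by averaging out the main variables in $R$, and then multiplying by $1+y$ if $y \in R$.

\begin{lemma}\label{lem:scm}
If $\varepsilon$ is small enough, then $p^\Gamma$ is a structural system.
\end{lemma}

\begin{proof}
Each $\pi_T$ has average one, and tends to one uniformly as $\varepsilon \to 0$. The same holds for
\[
\rho_T = \sum_{Q \subseteq T} (-1)^{|T \setminus Q|}\, 2^{|Q|}\, \pi_Q,
\]
because the coefficients add up to one. So all these functions are positive densities for small $\varepsilon$.

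Let the hidden variables be a fair bit $j^*$ for each switch $j$, and a sample from $\rho_T$ for each $T \subseteq J$, all independent. The equation of a switch is $j = j^*$. Each main variable copies its value from the sample with index $T = \{j : j \neq j^*\}$. An intervention draws $y$ with density $1+y$, and any other variable uniformly. In regime $R$, the index $T$ is a uniformly random subset of $R \cap J$, independent of the switches. So the selected sample has density $2^{-|R \cap J|} \sum_{T \subseteq R \cap J} \rho_T = \pi_{R \cap J}$, by M\"obius inversion.
\end{proof}

We always take $\varepsilon$ small enough that all $\pi_T$ and $\rho_T$ are positive, which can be checked. The algorithm outputs $p^* = p^{\Gamma_0}$, for some valid $N$ and $\varepsilon$. Let $\m M$ be its induced model.

\subsection{Infinite Runs}

\begin{lemma}\label{lem:inf}
If $n \notin \halt$, then every system $p$ that satisfies the ordered triplets in $\m M$ has
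\[
p_x(y|x) = \sum_{u_0,v_0} p_\emptyset(u_0)\,p_\emptyset(v_0)\,p_\emptyset(y|u_0v_0).
\]
\end{lemma}

\begin{proof}
Every independence and invariance used below can be read off the table for $p^*$, and is a conjunction of ordered triplets. So it holds in $p$, whatever its domains. For each label $\ell$, let $K_\ell$ be $p_\ell(u_{1-i}|u_i)$, $p_\ell(v_{1-j}|v_j)$ or $p_\ell(y|u_iv_j)$, according to whether $\ell$ is $(u,a,i)$, $(v,a,j)$ or $(q,i,j)$.

\underline{One step}

Let $e=(\ell_1,\ell_2,\ell_3)$ be a gadget for the first stack. The regimes $\{e\}$, $\{e,\ell_k\}$ and $\{\ell_k\}$ agree on the distribution of $u_0u_1$ if $k=1$, on that of $y$ given $u_{1-i}v_j$ if $k=2$, and on that of $y$ given $u_iv_j$ if $k=3$. The last case uses (\ref{eq:gadget}). Moreover, $u_0u_1 \ci_e v_0v_1 | \emptyset$ and $y \ci_e u_i | u_{1-i}v_j$. Therefore,
\begin{equation}\label{eq:step}
K_{\ell_3}(y|u_iv_j) = \sum_{u_{1-i}} K_{\ell_1}(u_{1-i}|u_i)\,K_{\ell_2}(y|u_{1-i}v_j).
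\end{equation}
The same holds for the second stack.

\underline{The whole run}

For $\alpha = a_1a_2a_3\ldots$, let $A_\alpha$ be the matrix product $K_{(u,a_1,0)}K_{(u,a_2,1)}K_{(u,a_3,0)}\cdots$, with $A_\lambda$ the identity. Define $B_\beta$ likewise from the labels $(v,a,j)$. Associate with a configuration $(q,\alpha,\beta)$ the function
\[
\Phi(y|u_0v_0) = \sum_{u',v'} A_\alpha(u'|u_0)\,B_\beta(v'|v_0)\,K_{(q,i,j)}(y|u'v'),
\]
where $i$ and $j$ are the parities of $|\alpha|$ and $|\beta|$. By (\ref{eq:step}), $\Phi$ is the same for all the configurations in the run from $\kappa$.

The finitely many matrices $K_{(u,a,i)}$ are stochastic and strictly positive. So there is $\theta<1$ such that each of them shrinks the oscillation (maximum minus minimum) of any function by a factor $\theta$ at least. Hence, the oscillation of $\Phi$ in $u_0$ is at most $\theta^{|\alpha|}$. By (M2), $\Phi$ does not depend on $u_0$. Likewise, it does not depend on $v_0$. At $\kappa$, this reads
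\begin{equation}\label{eq:const}
\sum_{u_1,v_1} K_b(u_1|u_0)\,K_{b'}(v_1|v_0)\,K_t(y|u_1v_1) = \Phi(y) \quad \text{for all } u_0,v_0.
\end{equation}

\underline{The effect}

In both regimes $\{x\}$ and $\{t\}$, the variables $u_1$ and $v_1$ are independent. In both, $y$ has the conditional $K_t$, which passes through $\{x,t\}$. Moreover,
\[
p_x(u_1) = p_{xd}(u_1) = p_d(u_1), \qquad p_d(u_1|u_0) = p_{bd}(u_1|u_0) = K_b,
\]
and $p_t(u_1) = p_\emptyset(u_1) = p_b(u_1)$. So, in both regimes, the distribution of $u_1$ is a mixture of the rows of $K_b$. Likewise for $v_1$ and $K_{b'}$. Then (\ref{eq:const}) gives $p_x(y) = \Phi(y) = p_t(y)$.

Finally, $p_x(y|x) = p_x(y)$ and $p_t(y) = p_{tc}(y) = p_c(y)$. In regime $\{c\}$, the variables $u_0$ and $v_0$ are independent. Their marginals and the conditional of $y$ given $u_0v_0$ are the observational ones. This gives the formula.
\end{proof}

\subsection{Finite Runs}

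It remains to show that enlarging $\Gamma$ does not destroy any triplet. We start by listing the marginals of the densities in the table. Averaging out a variable that occurs in just one factor, and linearly, deletes that factor. The other cases are the following.
\begin{itemize}
\item Row 1 produces the factors $1+\sigma u_0[\lambda]^2y$, $1+\sigma v_0[\lambda]^2y$ and $1+\sigma^2y$.
\item Row 4 produces $1+g_{\ell_3}$.
\item Row 5 produces $1+\sigma u_1[\#]$ and $1+\sigma v_1[\#]$.
\item Rows 7 and 8 produce $1+\xi_\gamma$, $1+\eta_\gamma$ or $1+\zeta_\gamma$ when we average out $u_1$, $v_1$ or both, respectively. Here $\gamma = \#$ in row 7, $\gamma = \lambda$ in row 8,
\[
\xi_\gamma = y \sum_{(s_n,\gamma,\beta) \in \Gamma} \sigma^{N+1-|\beta|}v_1[\beta], \qquad
\eta_\gamma = y \sum_{(s_n,\alpha,\gamma) \in \Gamma} \sigma^{N+1-|\alpha|}u_1[\alpha],
\]
and $\zeta_\gamma$ equals $\sigma^{N+2}y$ if $(s_n,\gamma,\gamma) \in \Gamma$ and zero otherwise.
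\end{itemize}
Thus, every marginal density $m_R(S)$ of $p^\Gamma$ is a product of factors $1+g$. We omit those with $g=0$. A factor is {\em named} if $g$ is one of $g_\ell$, $\xi_\gamma$, $\eta_\gamma$, $\zeta_\gamma$. Otherwise it is {\em fixed}, and its expression does not depend on $\Gamma$ or $N$.

\begin{lemma}\label{lem:fac}
In $p^\Gamma$, the independence $i \ci_R j | C$ holds if and only if no factor of $m_R(ijC)$ involves both $i$ and $j$. The invariance $i \ci_R F_j | C$ holds if and only if $m_R(iC)$ and $m_{Rj}(iC)$ have the same factors involving $i$.
\end{lemma}

\begin{proof}
The if parts are clear. For the converse, note that each $g$ is linear and homogeneous in the coordinates of some variable. If $1+g$ is a product of two polynomials, then one of them is free of those coordinates. Setting them to zero shows that it divides $1$. So $1+g$ is irreducible. The two triplets say that
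\begin{align*}
m_R(ijC)\,m_R(C) &= m_R(iC)\,m_R(jC),\\
m_R(iC)\,m_{Rj}(C) &= m_{Rj}(iC)\,m_R(C).
\end{align*}
Each side has degree at most four in each coordinate, and each coordinate takes five values. So these are polynomial identities. The result follows from unique factorization, since all the factors have constant term one.
\end{proof}

\begin{lemma}\label{lem:fin}
For every admissible $\Gamma$ and all valid $N$ and $\varepsilon$, the system $p^\Gamma$ satisfies $\m M$.
\end{lemma}

\begin{proof}
We compare the factors of $p^*$ with those of $p^\Gamma$.

\underline{Which factors are present}

The polynomials $g_{(u,a,i)}$ and $g_{(v,a,j)}$ are never zero. The polynomial $g_{(q,i,j)}$ is non-zero exactly when $q$ occurs in $\Gamma$, which does not depend on $\Gamma$. The three displayed configurations in $\Gamma_0$ make $\xi_\#$, $\eta_\#$, $\xi_\lambda$, $\eta_\lambda$ and $\zeta_\lambda$ non-zero. So corresponding marginals of $p^*$ and $p^\Gamma$ have corresponding factors, involving the same variables, with one exception. The factor $1+\zeta_\#$ is absent from $p^*$, but may be present in $p^\Gamma$. It involves only $y$. Hence, the independences in $\m M$ hold in $p^\Gamma$ by Lemma \ref{lem:fac}.

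\underline{Which factors are equal}

We claim that two factors of marginals of adjacent regimes are equal in $p^*$ only if they have the same name or the same fixed expression. Distinct fixed expressions are distinct polynomials. A named factor is never equal to a fixed one. Indeed, if it does not involve $y$, then it involves $u_0u_1$ or $v_0v_1$, unlike any fixed factor. If it involves $y$, then its non-constant terms have coefficients at most $\sigma^3$, whereas those of fixed factors are at least $\sigma^2$.

Now consider two named factors. Those arising from one density $\pi_T$ involve different sets of variables. If the regimes differ in a switch and both have named factors, then their sets of switches are a singleton and a pair containing it. If the pair is a link of $\ell$, then its only factor is $1+g_\ell$, which also arises from the singleton. Otherwise, the pair is $\{x,t\}$. The only differently named factors with the same variables are then those of $\xi_\#$ and $\xi_\lambda$, and those of $\eta_\#$ and $\eta_\lambda$. In $p^*$, the coordinate $v_1[\#]$ occurs in $\xi_\lambda$ but not in $\xi_\#$, because $\kappa \notin \Gamma_0$. Likewise, $u_1[\#]$ occurs in $\eta_\lambda$ but not in $\eta_\#$. This proves the claim.

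By the claim and Lemma \ref{lem:fac}, an invariance in $\m M$ holds in $p^\Gamma$, except possibly if it has the form $y \ci_R F_j | C$ and one of its two marginals over $yC$ acquires the factor $1+\zeta_\#$.

\underline{The exceptional factor}

Such a marginal comes from row 7, with $u_1$ and $v_1$ averaged out, in a regime that does not contain $y$. In $p^*$, it has no factor involving $y$. Since the invariance holds in $p^*$, neither has the other marginal. The other regime is adjacent, so it comes from row 1, 6, 7, 8 or 9. In rows 1, 6, 8 and 9, every marginal that includes $y$ has a factor involving $y$. The same is true in any regime that contains $y$, and in row 7 unless both $u_1$ and $v_1$ are averaged out. So the other marginal is of the same kind as the first. In $p^\Gamma$, both have $1+\zeta_\#$ as their only factor involving $y$, and the invariance holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:und}]
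Part (a) is Lemma \ref{lem:inf}. For (b), let $n \in \halt$, and let $\Gamma_1$ be the union of $\Gamma_0$ and the class of $\kappa$. Build $p^{\Gamma_0}$ and $p^{\Gamma_1}$ with a common $N$ and $\varepsilon$. Both are structural by Lemma \ref{lem:scm}, and both satisfy $\m M$ by Lemma \ref{lem:fin}. They have the same domains and, by row 1, the same observational distribution. However, $p_x(y|x)$ has density $1$ in the first system and $1+\sigma^{N+2}y$ in the second.
\end{proof}

\begin{corollary}
Given a system with rational probabilities, deciding whether an effect $p_x(y|x)$ is identifiable from its induced model is $\Pi^0_1$-complete. The same holds if only the ordered triplets are used. In particular, the identifiable instances are not recursively enumerable, so no sound effective calculus derives them all.
\end{corollary}

\begin{proof}
Hardness follows from Theorem \ref{the:und}. For given domain sizes, the existence of two systems refuting identifiability is a first-order statement about the real field, which is decidable \cite{Tarski}. Trying all sizes enumerates the non-identifiable instances.
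\end{proof}

Nothing changes if identifiability only compares systems that induce $\m M$ exactly. To see it, replace each system in (b) with its independent product with $p^*$, so that every variable becomes a pair. A triplet holds in the product if and only if it holds in both components. So both products induce $\m M$, and they still agree on $p_\emptyset$ and disagree on the effect.

\section{Discussion}\label{sec:dis}

In this work, we have addressed the question of necessary conditions left open in \cite{Pena}. Anchoring is necessary in every independence model. In ordered models, it characterizes the joint identifiability of the margins that the model refers to, and binary counterexamples always suffice. For a single effect, no decidable condition is both necessary and sufficient. This remains so if the systems are assumed to come from some unknown structural causal model.

Two limits of these results should be noted. First, we have assumed positivity in all regimes. Second, undecidability relies on the domain sizes being unrestricted, since the problem is decidable once they are fixed. We do not know whether identifiability from an induced model is decidable when there are only two regimes.

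\end{document}
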